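\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The asymptotically exact sample size for the empirical covariance matrix in Log-concave Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many independent copies of an isotropic log-concave vector in $\R^n$ guarantee that $\|\frac1N\sum_{i\le N}X_i\otimes X_i-\Id\|\le\eps$ with probability $1-e^{-t}$? We determine this number up to a factor $1+o(1)$ as $\eps\to0$ and $n+t\to\infty$, with no relation imposed between $n$, $\eps$ and $t\ge1$. For $t=o(n)$ it equals $4n/\eps^2$ if $\eps t^2\le 2n$ and $t^4/(\eps t^2-n)$ otherwise, and the simplex is a worst case. For general $t$ it is given by an explicit variational formula, and a worst case is the vector with one exponential and $n-1$ Gaussian coordinates.

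\smallskip
\noindent AMS Classification: primary 52A23, 60B20; secondary 60F10, 60E15

\noindent Keywords: log-concave measures, convex bodies, approximation of covariance matrices, large deviations of extreme eigenvalues
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_N$ be independent copies of an isotropic log-concave random vector $X\in\R^n$, for example of a uniform point in an isotropic convex body. Put
$$
Q=\sum_{i=1}^N (X_i\otimes X_i-\Id),
$$
so that $Q/N$ is the error of the empirical covariance matrix. Kannan, Lov\'asz and Simonovits \cite{KLS} asked how large $N$ has to be to make this error small with high probability. We keep all three parameters of their problem free.

\smallskip
\noindent{\bf Question:} {\em Given $n$, $\eps\in(0,1)$ and $t\ge1$, from which $N$ on does every isotropic log-concave $X\in\R^n$ satisfy}
\begin{equation}\label{question}
\PP\big(\|Q\|>\eps N\big)\le e^{-t}\,?
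\end{equation}

For fixed $\eps$ and $t$, Bourgain \cite{B} showed that $N$ of order $n\log^3n$ is enough, and the power of the logarithm was lowered in \cite{R,Pao}. Adamczak, Litvak, Pajor and Tomczak-Jaegermann removed it. Their main result \cite[Theorem 4.1]{ALPT} gives \eqref{question} with $t=cs\sqrt n$, $s\ge1$, whenever
\begin{equation}\label{alpt}
N\ge Cs^4\eps^{-2}\log^2(2s^2\eps^{-2})\,n .
\end{equation}
In \cite{ALPT2} they reached the optimal order $n/\eps^2$ for $t=c\sqrt n$. Later work extended this order to heavy tails \cite{T} and replaced $n$ by the effective rank \cite{Zhi}. All these estimates involve unspecified constants.

Exact results are available for the typical behaviour. When $N/n$ has a finite limit, the extreme eigenvalues converge to the Bai--Yin edges \cite{CT}, they are rigid \cite{BX}, and they have Tracy--Widom fluctuations \cite{BX,CL,MFM}. These theorems do not identify the error at exponentially small probabilities, where it depends on the distribution of $X$.

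In this paper we find that error for the worst distribution. Let
$$
I(x)=\frac12\int_2^x\sqrt{s^2-4}\,ds,\qquad x\ge2,
$$
be the rate function for the largest eigenvalue of the Gaussian Orthogonal Ensemble \cite{BDG}, and define
\begin{equation}\label{Delta}
\Delta(n,N,t)=\max\Big\{x\sqrt{nN(1-m)}+2a\sqrt{N(m+3m^2)}+mb^2\Big\},
\end{equation}
where the maximum is over $m\in[0,1]$, $x\ge2$ and $a,b\ge0$ such that
$$
nI(x)+a^2+b\le t .
$$
We prove (Theorems \ref{upper} and \ref{lower}) that {\em if $n+t\to\infty$ and $N/(n+t)\to\infty$, then the largest $(1-e^{-t})$-quantile of $\|Q\|$ over all isotropic log-concave distributions is $(1+o(1))\Delta(n,N,t)$.} Thus, as $\eps\to0$ and $n+t\to\infty$, the answer to the Question is asymptotic to the solution of $\Delta(n,N,t)=\eps N$ (Theorem \ref{main}). For instance, for $t=s\sqrt n$ with $s=o(\sqrt n)$, the sufficient condition \eqref{alpt} is replaced by the threshold
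\begin{equation}\label{threshold}
N\sim n\cdot\begin{cases}4/\eps^2&\text{if }\eps s^2\le2,\\ s^4/(\eps s^2-1)&\text{if }\eps s^2\ge2,\end{cases}
\end{equation}
which is exact also within the class of convex bodies. So, to first order, confidence $1-\exp(-\sqrt{2n/\eps})$ costs no more samples than confidence $2/3$, and the constant in this exponent is optimal.

In \eqref{Delta}, $m$ is the squared length of the part of the top eigenvector that lies in non-Gaussian directions. The budget $t$ is shared between a collective deviation of the matrix ($x$), a moderate deviation associated with those directions ($a$), and one unusually long sample point ($b$).

For matrices with independent entries, large deviations of the top eigenvalue were obtained by Ma\"{\i}da \cite{M} for rank one deformations of Gaussian matrices, by Augeri \cite{Au} for heavy tails, and by Guionnet and Husson \cite{GH} and Cook, Ducatez and Guionnet \cite{CDG} for sub-Gaussian tails. For scalar sums, the competition between $a$ and $b$ goes back to Nagaev \cite{N}.

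Our upper bound uses the spherical integrals of \cite{GH}, restricted according to the localization of the eigenvector as in \cite{CDG}, together with the truncation of \cite{B,ALPT}. In \cite{CDG} localization refers to the coordinate basis, and a log-concave vector has no such basis. The main new point is to measure localization by the kurtosis of $\la X,u\ra$, and to prove a sharp bound for the measure of the set of directions with large kurtosis (Lemma \ref{kurtosis}). Two substantial inputs come from recent preprints: the dimension-free Poincar\'e inequality \cite{BKL} and a comparison of Laplace transforms \cite{Z}.

Section \ref{prelim} states the quoted results and the properties of $\Delta$. The upper bound is proved in Section \ref{norm}. Section \ref{klssection} contains the answer to the Question and the matching lower bounds.

\section{Notation and preliminaries}\label{prelim}

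We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ for the operator norm, $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm, and $\sigma$ for the uniform probability on $S^{n-1}$. Throughout, $X$ has a log-concave density, $\E X=0$ and $\E X\otimes X=\Id$. The $n\times N$ matrix with columns $X_i$ is $A$, so $Q=AA^*-N\Id$. The letters $C,c$ denote positive constants, absolute unless a subscript says otherwise.

We often argue along a sequence of triples $(n,N,t)$ and of laws of $X$. Then the terms $o(\cdot)$ are deterministic and uniform in the unit vectors involved, and inequalities are claimed from some point of the sequence on.

\begin{lemma}\label{onedim}
For $u\in S^{n-1}$ and $s>0$ we have $\PP(|\la X,u\ra|>s)\le e^{1-s}$ and $\E\la X,u\ra^4\le9$.
\end{lemma}

The first bound is from \cite{LV}. The second is the one-dimensional case of the inequality $\Var|X|^2\le8n$, see \cite{CK}.

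The Kannan--Lov\'asz--Simonovits inequality (\cite[Theorem 1.1]{BKL}, which builds on work of Song and Zhang) states that $\Var F(X)\le C\,\E|\nabla F(X)|^2$ for locally Lipschitz $F$. In particular, for every matrix $M$,
\begin{equation}\label{quad}
\Var\la MX,X\ra\le C\|M\|_{HS}^2 .
\end{equation}
By the theorem of Bobkov and Ledoux \cite[Corollary 3.2]{BL} on products of measures with a Poincar\'e inequality, it also yields the following.

\begin{lemma}\label{twolevel}
Let $F$ be a Lipschitz function of $A$ whose gradients $\nabla_iF$ with respect to the columns satisfy $\sum_i|\nabla_iF|^2\le\alpha^2$ and $\max_i|\nabla_iF|\le\beta$ almost everywhere. Then for $s\ge1$,
$$
\PP\big(|F-\E F|>C(\alpha\sqrt s+\beta s)\big)\le2e^{-s},
$$
and the same holds with a median in place of $\E F$.
\end{lemma}

Zhang \cite[Proposition 2.3]{Z} proved that for $\lambda>0$ and $r>1$,
$$
\log\E e^{\lambda|X|/r}\le\frac{\lambda\,\E|X|}{r-1}+\frac1r\log\sup_{|u|\le1}\E e^{\lambda\la X,u\ra}.
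$$
Taking $\lambda=1/r=\sqrt\gamma$ and using Lemma \ref{onedim}, we get
\begin{equation}\label{paouris}
\E e^{\gamma|X|}\le e^{C_\gamma\sqrt n}\qquad\text{for every }\gamma\in(0,1).
\end{equation}

The next lemma follows from \cite[Theorem 3.6]{ALPT}. Its hypothesis on $N$ is met after appending $\lceil\log^2N\rceil$ Gaussian coordinates to $X$.

\begin{lemma}\label{sparse}
Let $n'=n+\lceil\log^2N\rceil$. With probability at least $3/4$, for all $u\in S^{n-1}$ and all nonempty $E\subset\{1,\dots,N\}$,
$$
\Big(\sum_{i\in E}\la X_i,u\ra^2\Big)^{1/2}\le C_0\Big(\sqrt{n'}+\sqrt{|E|}\log\frac{2N}{|E|}\Big),
$$
where $C_0$ is an absolute constant.
\end{lemma}

We turn to the function $\Delta$. Put $f(l)=2\int_0^l\sqrt{1+s^2}\,ds$ and $\psi(\beta)=\frac12(\beta^2-1)-\log\beta$. For $l\ge0$,
\begin{equation}\label{f}
\begin{split}
f(l)&=\max_{x\ge2}\{lx-I(x)\}=\max_{\beta\ge1}\{2l\beta-\psi(\beta)\}-l^2\\
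&=\inf_{p>1}\Big\{(2p-1)l^2+\frac12\log\frac p{p-1}\Big\}.
\end{split}
\end{equation}
Indeed, the optimizers are given by $x=2\sqrt{1+l^2}$, $\beta=l+\sqrt{1+l^2}$ and $4l^2p(p-1)=1$. Hence all the expressions vanish at $0$ and have derivative $2\sqrt{1+l^2}$.

For $m\in[0,1]$ and $\tau\ge0$ let
\begin{align*}
\Phi_m(\tau)&=\max\big\{x\sqrt{1-m}+2a\sqrt{m+3m^2}:\ x\ge2,\ a\ge0,\ I(x)+a^2\le\tau\big\},\\
\Lambda_m(l)&=f(l\sqrt{1-m})+(m+3m^2)l^2 .
\end{align*}
Then $\Phi_m(\tau)$ is jointly continuous, $\Phi_m(0)=2\sqrt{1-m}$, and
\begin{equation}\label{DeltaPhi}
\Delta(n,N,t)=\max_{0\le m\le1,\ 0\le b\le t}\Big\{\sqrt{nN}\,\Phi_m\Big(\frac{t-b}n\Big)+mb^2\Big\}.
\end{equation}
By \eqref{f}, $\Lambda_m(l)$ is the maximum of $l(x\sqrt{1-m}+2a\sqrt{m+3m^2})-I(x)-a^2$. It is attained at $x=2\sqrt{1+(1-m)l^2}$, $a=l\sqrt{m+3m^2}$, and at this point $I(x)+a^2$ increases continuously from $0$ to $\infty$ with $l$. So for every $m$ and every $\tau>0$ there is $l>0$ such that
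\begin{equation}\label{dual}
\Lambda_m'(l)=\Phi_m(\tau),\qquad \Lambda_m(l)=l\,\Phi_m(\tau)-\tau .
\end{equation}

Let $\Delta_0=\max_{0\le b\le t}\{4\sqrt{N(t-b)}+b^2\}$. Then
\begin{equation}\label{order}
\max\{2\sqrt{nN},\Delta_0\}\le\Delta\le2\sqrt{nN}+\Delta_0 .
\end{equation}
For the lower bound take $m=0$ and $m=1$. For the upper bound use $x\le2+2\sqrt{I(x)}$ and the Cauchy--Schwarz inequality. In particular $\Delta\ge\sqrt{N(n+t)}$ and $\Delta\ge t^2$. Finally, dividing $x-2$, $a$, $b$ by $r$ and using the convexity of $I$, we see that
\begin{equation}\label{scale}
\Delta(n,N,rt)\le r^2\Delta(n,N,t)\qquad\text{for }r\ge1 .
\end{equation}

\section{Norm of the error matrix}\label{norm}

Let $\kappa$ be the fourth cumulant of $X$, that is, the symmetric $4$-linear form with
$$
\kappa(u):=\kappa(u,u,u,u)=\E\la X,u\ra^4-3|u|^4 .
$$
Given an orthogonal projection $P$ in $\R^n$, define
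\begin{equation}\label{mdef}
m(u)=\max\Big\{|Pu|^2,\sqrt{\kappa(u)_+/6}\Big\},\qquad
\nu(w)=|Pw|+\sup_{|x|\le1}|\kappa(x,x,x,w)| .
\end{equation}
The function $m$ is $2$-homogeneous, $0\le m(u)\le|u|^2$ by Lemma \ref{onedim}, and $\nu$ is a seminorm. Our first lemma says that on the sphere $m$ has, on the exponential scale, no heavier a tail than the square of one coordinate. The reason is that the set of gradients of $\kappa$ has small Gaussian width, a condition familiar from nonlinear large deviations \cite{CD,El}.

\begin{lemma}\label{kurtosis}
Let $P$ have rank $k$ and let $G$ be a standard Gaussian vector in $\R^n$.

{\rm(a)} $\nu(w)\le C|w|$ and $\E\nu(G)\le\sqrt k+C\sqrt{\log2n}$.

{\rm(b)} If $|x|,|y|\le1$, then $|m(x)-m(y)|\le2\sqrt{\nu(x-y)}$.

{\rm(c)} With $\omega=C((k+\log2n)/n)^{1/4}$, for all $s\in[0,1]$,
$$
\sigma\{u:m(u)>s+\omega\}\le(1-s)^{(n-1)/2}.
$$
\end{lemma}

\begin{proof}
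(a) For symmetric matrices $M,M'$ we have
$$
\la\kappa,M\otimes M'\ra=\mathrm{Cov}(\la MX,X\ra,\la M'X,X\ra)-2\tr MM'.
$$
So by \eqref{quad}, $\kappa$ has norm at most $C$ as an operator on $\R^{n^2}$.

For a symmetric $3$-tensor $T$ put $F(x)=T(x,x,x)-3\sum_jT(e_j,e_j,x)$. Then $\la\kappa(u,\cdot,\cdot,\cdot),T\ra=\E\la X,u\ra F(X)$. Each $\partial_iF(X)$ is the quadratic form $3T(e_i,X,X)$ minus its mean. Hence the Poincar\'e inequality and \eqref{quad} give $\Var F(X)\le C\|T\|^2_{HS}$, and therefore
$$
\|\kappa(u,\cdot,\cdot,\cdot)\|_{HS}\le C|u| .
$$
(This bound also appears in \cite{BKL}.) It follows that $\nu(w)\le C|w|$.

View $T_j=\kappa(e_j,\cdot,\cdot,\cdot)$ as an $n\times n^2$ matrix. The two bounds on $\kappa$ say that $\|\sum T_j^*T_j\|\le C$ and $\|\sum T_jT_j^*\|\le C$. The inequality for Gaussian matrix series \cite[Theorem 4.1.1]{Tr} then gives $\E\|\sum G_jT_j\|\le C\sqrt{\log2n}$. This norm dominates $\sup_{|x|\le1}|\kappa(x,x,x,G)|$.

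(b) Integration along the segment gives $|\kappa(x)-\kappa(y)|\le4\nu(x-y)$. Also $\big||Px|^2-|Py|^2\big|\le\min\{1,2\nu(x-y)\}$.

(c) By (a) and Markov's inequality, the set $W=\{w\in S^{n-1}:2\sqrt{\nu(w)}\le\omega\}$ has measure at least $1/2$. If $u$ makes an angle $\phi\le\arcsin\sqrt s$ with some $w\in W$, then $|u-w\cos\phi|^2\le s$, and (b) gives $m(u)\le s+\omega$. By L\'evy's isoperimetric inequality, the remaining $u$ have measure at most $\sigma\{u_1>\sqrt s\}\le(1-s)^{(n-1)/2}$.
\end{proof}

Let $\rho$ be the semicircle law on $[-2,2]$ and $g(z)=\int(z-s)^{-1}d\rho(s)$, so that $g^2-zg+1=0$. We need a version of the semicircle law of Bai and Yin \cite{BY}. It is proved by the usual resolvent argument.

\begin{lemma}\label{semicircle}
Let $n\to\infty$, $N/n\to\infty$ and $H=Q/\sqrt{nN}$.

{\rm(a)} For fixed $z$ with $\operatorname{Im}z>0$ and deterministic unit vectors $v$, we have $v^T(z-H)^{-1}v\to g(z)$ in probability.

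{\rm(b)} Outside an event of probability at most $\exp(-n^{5/4})$, the L\'evy distance between the empirical spectral distribution of $H$ and $\rho$ is $o(1)$.
\end{lemma}

\begin{proof}
(a) Put $s=(nN)^{-1/2}$, $R=(z-H)^{-1}$, $R_i=(z-H+sX_iX_i^T)^{-1}$ and $a_i=sX_i^TR_iX_i$. The resolvents have norm at most $1/\operatorname{Im}z$, the matrix $R_i$ is independent of $X_i$, and
$$
R-R_i=\frac{sR_iX_iX_i^TR_i}{1-a_i},\qquad RX_i=\frac{R_iX_i}{1-a_i},\qquad\frac1{1-a_i}=1+sX_i^TRX_i .
$$
By Lemma \ref{onedim}, in every $L_r$ with $r<\infty$ we have $a_i=O(sn)$, $(1-a_i)^{-1}=O(1)$ and $v^T(R-R_i)v=O(s)$. The Efron--Stein inequality gives $\Var(v^TRv)=O(Ns^2)=O(1/n)$.

Let $g_v=\E v^TRv$ and $\bar g=n^{-1}\E\tr R$. From $zR-\Id=RH$ and $\frac1{1-a}=1+a+\frac{a^2}{1-a}$ we get
\begin{align*}
zg_v-1&=Ns\,\E\Big[\frac{(v^TR_1X_1)(X_1^Tv)}{1-a_1}-v^TRv\Big]\\
&=\E\Big[(v^TR_1X_1)(X_1^Tv)\frac{X_1^TR_1X_1}n\Big]+O(Ns^2+Ns^3n^2)=g_v\bar g+o(1).
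\end{align*}
In the last step $X_1^TR_1X_1$ was replaced by $\tr R_1$ using \eqref{quad}, and then the variance bound was applied. Averaging over an orthonormal basis gives $z\bar g-1=\bar g^2+o(1)$. Since $\operatorname{Im}\bar g<0$, this forces $\bar g\to g(z)$. Then $g_v\to1/(z-g(z))=g(z)$.

(b) Let $\varphi$ be smooth with compact support and $F(A)=n^{-1}\tr\varphi(H)$. By the above, $\E F\to\int\varphi\,d\rho$. The gradient of $F$ is $2sn^{-1}\varphi'(H)A$, and
$$
\|\varphi'(H)A\|^2=\|\varphi'(H)^2(N+H/s)\|\le C_\varphi N .
$$
So Lemma \ref{twolevel} applies with $\beta=C_\varphi n^{-3/2}$ and $\alpha=C_\varphi n^{-1}$. It gives $\PP(|F-\E F|>\delta)\le2\exp(-c_{\varphi,\delta}n^{3/2})$ for fixed $\delta>0$. A diagonal argument over countably many $\varphi$ and $\delta$ finishes the proof.
\end{proof}

The next lemma is deterministic. It shows that one large eigenvalue makes the quadratic form large on a set of directions of controlled measure. Since it concerns arbitrary sequences, its error term is uniform over any family that satisfies the hypotheses uniformly.

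\begin{lemma}\label{volume}
Let $n\to\infty$ and $\operatorname{rank}P=o(n)$. Let $H$ be symmetric $n\times n$ matrices of bounded norm whose spectral distributions tend to $\rho$, and let $Hv=xv$, $|v|=1$. For fixed $q,y,\delta\in(0,1)$, the set of $u\in S^{n-1}$ with
$$
\la Hu,u\ra\ge qx+(1-q)y-\delta\quad\text{and}\quad|m(u)-q\,m(v)|\le\delta
$$
has measure at least $\exp\big(n[\frac12\log(1-q)-\frac14y^2-o(1)]\big)$.
\end{lemma}

\begin{proof}
Put $z=y+1/y$, so that $g(z)=y$ and $\int\log(z-s)\,d\rho(s)=y^2/2-\log y$. Let $r(s)=1/(y(z-s))$ on $[-2,2]$, and extend $r$ continuously by constants. Then
$$
\int r\,d\rho=1,\qquad\int sr(s)\,d\rho(s)=y,\qquad\frac12\int(r-1-\log r)\,d\rho=\frac{y^2}4 .
$$
Let $w$ be a centered Gaussian vector in $v^\perp$ with covariance $r(H)/n$. In probability, $|w|\to1$ and $\la Hw,w\ra\to y$. As $r$ is bounded, Lemma \ref{kurtosis}(a) gives $\E\nu(w)\to0$. The relative entropy of the law of $w$ with respect to the Gaussian law on $v^\perp$ with covariance $\Id/n$ is $ny^2/4+o(n)$.

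Recall that $\log\mu_0(E)\ge-(\mathrm{Ent}(\mu_1|\mu_0)+\log2)/\mu_1(E)$ for probability measures $\mu_0,\mu_1$. Hence the unit vectors $w\in v^\perp$ with $\la Hw,w\ra\ge y-o(1)$ and $\nu(w)=o(1)$ have uniform measure at least $\exp(-ny^2/4-o(n))$.

Write a uniform $u\in S^{n-1}$ as $u_1v+\sqrt{1-u_1^2}\,w$, with $u_1$ and $w$ independent. The event $|u_1-\sqrt q|\le1/n$ has probability at least $(1-q)^{n/2}e^{-o(n)}$. For such $u_1$ and $w$ the first required inequality holds, and $\nu(u-\sqrt q\,v)=o(1)$. The second now follows from Lemma \ref{kurtosis}(b).
\end{proof}

We now separate the long sample points from the others. Consider a sequence with $t\to\infty$ and $N/d\to\infty$, where $d=n+t$. Note that $n'=o(\Delta)$. Set
$$
L=(n'\Delta)^{1/4},\qquad B=(N/d)^{1/5},\qquad J=\{i:|X_i|>L\},\qquad Y=\sum_{i\in J}|X_i|,
$$
$$
D=\sum_{i\in J}X_i\otimes X_i,\qquad V(u)=\sum_{i\notin J}\Big(\la X_i,u\ra^2{\bf 1}_{\{|\la X_i,u\ra|\le B\}}-1\Big).
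$$
Let $\G$ be the $\sigma$-field generated by $J$ and $(X_i)_{i\in J}$. Clearly $\|D\|\le Y^2$.

\begin{lemma}\label{trunc}
{\rm(a)} $\E e^{\gamma Y}\le2$ for every fixed $\gamma\in(0,1)$.

{\rm(b)} Uniformly in $u\in S^{n-1}$ and $\lambda=O(\sqrt{d/N})$,
$$
\log\E\big(e^{\lambda V(u)}\,\big|\,\G\big)\le N\lambda^2\big(1+\kappa(u)/2\big)+o(d).
$$

{\rm(c)} Outside an event of probability $o(e^{-t})$,
$$
\sup_{u\in S^{n-1}}\big|\la Qu,u\ra-V(u)-\la Du,u\ra\big|=o(\Delta).
$$
\end{lemma}

\begin{proof}
(a) We have $L/(\sqrt n+\log N)\to\infty$. So \eqref{paouris}, applied with an exponent in $(\gamma,1)$, gives $\E e^{\gamma|X|}{\bf 1}_{\{|X|>L\}}=o(1/N)$. By independence this proves (a). It also shows that $\PP(|X|\le L)^N\ge1/2$.

(b) The variable $Z=\la X,u\ra^2{\bf 1}_{\{|\la X,u\ra|\le B\}}-1$ satisfies $|Z|\le B^2$, $|\E Z|\le Ce^{-B/2}$ and $\E Z^2\le2+\kappa(u)\le8$. Since $\lambda B^2\to0$ and $N|\lambda|e^{-B/2}=o(d)$, Taylor's formula gives
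$$
\E e^{\lambda Z}\le\exp\big(\lambda^2(1+\kappa(u)/2)+o(d/N)\big).
$$
Given $\G$, the $X_i$ with $i\notin J$ are independent copies of $X$ conditioned on $|X|\le L$. Removing this conditioning costs a factor of at most $2$ in total.

(c) By (a) we may assume that $Y\le2t$, so that $|J|\le2t/L=o(\Delta)$. Write $x_i=\la X_i,u\ra$. It remains to bound $r(u)^2=\sum_{i\in E}x_i^2$, where $E=\{i\notin J:|x_i|>B\}$. Let $\beta=(L/\sqrt\Delta)^{1/2}$, which tends to $0$, and
$$
F(A)=\sup\Big\{\la Az,u\ra-\frac B2\|z\|_1:\ |u|=1,\ |z|\le1,\ \|z\|_\infty\le\beta\Big\}.
$$
If $r(u)\ge L/\beta$, then $z_i=x_i{\bf 1}_{\{i\in E\}}/r(u)$ is admissible and shows that $F\ge r(u)/2$. As $L/\beta=o(\sqrt\Delta)$, it is enough to prove that $F=o(\sqrt\Delta)$.

We have $F\le\sup_u\bar r(u)$, where $\bar r(u)^2=\sum_ix_i^2{\bf 1}_{\{|x_i|>B/2\}}$. If this sum has $k\ge1$ nonzero terms, then $\sqrt k\le2\bar r(u)/B$. For every $\ell>0$,
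$$
\sqrt k\log(2N/k)\le\ell\sqrt k+3\sqrt Ne^{-\ell/2}.
$$
Take $\ell=B/(4C_0)$. On the event of Lemma \ref{sparse} we obtain $\bar r(u)\le C(\sqrt{n'}+\sqrt Ne^{-cB})=o(\sqrt\Delta)$ for all $u$. So the median of $F$ is $o(\sqrt\Delta)$. By Lemma \ref{twolevel} with $\alpha=1$ and $s=2t$, outside an event of probability $2e^{-2t}$ the variable $F$ exceeds its median by at most $C(\sqrt t+\beta t)=o(\sqrt\Delta)$.
\end{proof}

\begin{thm}\label{upper}
For every $\eta\in(0,1)$ there is $K$ with the following property. If $t\ge1$, $n+t\ge K$ and $N\ge K(n+t)$, then for every isotropic log-concave $X\in\R^n$,
$$
\PP\big(\|Q\|>(1+\eta)\Delta(n,N,t)\big)\le e^{-t}.
$$
\end{thm}

The restrictions on the parameters can be traded for an additive term.

\begin{cor}\label{allN}
For all $n,N,t\ge1$ and $\eta\in(0,1)$, with probability at least $1-e^{-t}$,
$$
\|Q\|\le(1+\eta)\Delta(n,N,t)+C_\eta(n+t+\sqrt N).
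$$
In particular, for all $\eps\in(0,1)$, \eqref{question} holds when $N\ge C\big((n+t)/\eps^2+t^2/\eps\big)$.
\end{cor}

\begin{proof}
If $n+t<K$, append Gaussian coordinates up to dimension $n_1=\lceil K\rceil$; otherwise let $n_1=n$. If $N<K(n_1+t)$, enlarge the sample to size $N_1=\lceil K(n_1+t)\rceil$; otherwise let $N_1=N$. The first operation does not decrease $\|Q\|$. The second, if performed, decreases it by at most $N_1\le C_\eta(n+t)$. If either is performed, then $\Delta(n_1,N_1,t)\le t^2+C_\eta(n+t+\sqrt N)$ by \eqref{order}. Now apply Theorem \ref{upper}, and use \eqref{order} again for the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Suppose there is a sequence of counterexamples with $n+t\to\infty$ and $N/(n+t)\to\infty$. We pass to subsequences freely. We may assume that $t\to\infty$. Indeed, a bounded $t$ can be replaced by $n^{1/4}$, which by \eqref{order} changes $\Delta$ by a factor $1+o(1)$.

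Call an event {\em negligible} if its probability is $o(e^{-t})$. Fix $\zeta\in(0,1/4)$, small in terms of $\eta$, and put
$$
\gamma=1-\zeta,\qquad\bar t=(1+\zeta)t,\qquad b=\gamma Y .
$$
By Lemma \ref{trunc}(a), $\E e^{b-\bar t}\le2e^{-\bar t}$. Hence $\{b>\bar t\}$ is negligible, and
\begin{equation}\label{negl}
\text{every event $E$ with }\PP(E\,|\,\G)\le e^{b-\bar t}\text{ on }\{b\le\bar t\}\text{ is negligible.}
\end{equation}
From now on we work on $\{b\le\bar t\}$, where $Y\le2t$.

\smallskip
{\em Step 1: a net argument.} Let $\mathcal N$ be a $\zeta$-net of $S^{n-1}$ with at most $(3/\zeta)^n$ points, so that $(1-2\zeta)\|Q\|\le\max_{\mathcal N}|\la Qu,u\ra|$. Put $w=\bar t-b+n\log(3/\zeta)+\zeta d$. Lemma \ref{trunc}(b) with $\kappa\le6$ and $\lambda=\pm\frac12\sqrt{w/N}$ gives
$$
\PP\Big(\max_{\mathcal N}|V|>4\sqrt{Nw}\ \Big|\ \G\Big)\le2(3/\zeta)^ne^{-w+o(d)}\le e^{b-\bar t}.
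$$
By \eqref{order} and \eqref{scale}, $4\sqrt{N(\bar t-b)}+Y^2\le\gamma^{-2}(1+\zeta)^2\Delta$. So by \eqref{negl} and Lemma \ref{trunc}(c), outside a negligible event,
\begin{equation}\label{net}
(1-2\zeta)\|Q\|\le\big(\gamma^{-2}(1+\zeta)^2+4\sqrt\zeta+o(1)\big)\Delta+C_\zeta\sqrt{nN}.
\end{equation}
This is the desired contradiction if $\sqrt{nN}=o(\Delta)$.

\smallskip
{\em Step 2: reduction to a conditional estimate.} We may now assume that $\Delta=O(\sqrt{nN})$. Then $t=O(n)$, $t^2=O(\sqrt{nN})$ and $n\to\infty$. Let $H=Q/\sqrt{nN}$. Let $\Omega$ be the event on which $b\le\bar t$ and \eqref{net}, Lemma \ref{semicircle}(b) and Lemma \ref{trunc}(c) all hold. Its complement is negligible, and $\|H\|=O(1)$ on $\Omega$.

Define $m(\cdot)$ by \eqref{mdef}, with $P$ the projection onto the span of $(X_i)_{i\in J}$. This projection is $\G$-measurable and has rank at most $2t/L=o(n)$. The $\G$-measurable number $\theta=Y^2/\sqrt{nN}$ is $O(1)$, and
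\begin{equation}\label{mbounds}
0\le\la Du,u\ra\le\sqrt{nN}\,\theta\,m(u),\qquad\kappa(u)\le6m(u)^2 .
\end{equation}
We claim that for every fixed $\tau>0$,
\begin{equation}\label{claim}
\PP\Big(\Omega\cap\Big\{\|H\|>\max_{0\le m\le1}\big(\Phi_m(\tau)+\theta m\big)+\zeta\Big\}\ \Big|\ \G\Big)\le e^{-n\tau}.
\end{equation}

Granting this, round the bounded quantity $(\bar t-b)/n$ up to a point $\tau$ of a fixed finite grid in $(0,\infty)$. Choose the grid so fine that rounding increases each $\Phi_m$ by at most $\zeta$. By \eqref{negl}, \eqref{DeltaPhi} and \eqref{scale}, outside a negligible event,
$$
\|Q\|\le\max_m\Big\{\sqrt{nN}\,\Phi_m\Big(\frac{\bar t-b}n\Big)+mY^2\Big\}+2\zeta\sqrt{nN}\le\big(\gamma^{-2}(1+\zeta)^2+\zeta\big)\Delta .
$$
This is again a contradiction.

\smallskip
{\em Step 3: proof of \eqref{claim}.} Fix $m_0\in[0,1]$ and a sign $\varsigma=\pm1$, and write $\Phi=\Phi_{m_0}(\tau)$. Let $E_\delta$ be the event that $\Omega$ holds and $\varsigma H$ has a unit eigenvector $v$ with $|m(v)-m_0|\le\delta$ and eigenvalue at least $\Phi+\theta m_0+\zeta$. By compactness of $[0,1]$, it suffices to find $\delta,\delta'>0$ such that $\PP(E_\delta|\G)\le e^{-n(\tau+\delta')}$.

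Take $l$ from \eqref{dual} for the pair $(m_0,\tau)$. There is $s\in(0,\frac1{2l})$ such that
\begin{equation}\label{schoice}
l^2(1+2s)+3m_0^2l^2+\frac12\log\Big(1+\frac{1-m_0}s\Big)\le\Lambda_{m_0}(l)+\frac{l\zeta}2 .
\end{equation}
If $m_0=1$, any small $s$ will do. If $m_0<1$, take $s=(1-m_0)(p-1)$, where $p$ is the optimizer in \eqref{f} for $f(l\sqrt{1-m_0})$. Then the left side equals $\Lambda_{m_0}(l)$, and $(2ls)^2=(1-m_0)(p-1)/p<1$.

Set $q=1/(1+s)$, $y=2ls$, $\lambda=l(1+s)$, and consider
$$
Z=\int_{\{|m(u)-qm_0|\le2\delta\}}\exp\Big(\varsigma\lambda\sqrt{n/N}\;V(u)\Big)\,d\sigma(u).
$$
The domain of integration is $\G$-measurable. By Lemma \ref{trunc}(b), \eqref{mbounds} and Lemma \ref{kurtosis}(c),
$$
\frac1n\log\E(Z|\G)\le l^2(1+s)^2+3m_0^2l^2+\frac12\log(1-qm_0)+O(\delta)+o(1).
$$
On $E_\delta$ apply Lemma \ref{volume} to $\varsigma H$. Every $u$ that it provides lies in the domain of integration. By Lemma \ref{trunc}(c) and \eqref{mbounds}, such a $u$ satisfies
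$$
\frac{\varsigma V(u)}{\sqrt{nN}}\ge\varsigma\la Hu,u\ra-\theta m(u)-o(1)\ge q(\Phi+\zeta)+(1-q)y-O(\delta)-o(1).
$$
Since $\lambda q=l$ and $\lambda(1-q)y-y^2/4=l^2s^2$, on $E_\delta$ we have
$$
\frac1n\log Z\ge l(\Phi+\zeta)+l^2s^2+\frac12\log(1-q)-O(\delta)-o(1).
$$
Note that $(1-qm_0)/(1-q)=1+(1-m_0)/s$. Markov's inequality, \eqref{schoice} and \eqref{dual} now give
\begin{align*}
-\frac1n\log\PP(E_\delta|\G)&\ge l(\Phi+\zeta)-\Lambda_{m_0}(l)-\frac{l\zeta}2-O(\delta)-o(1)\\
&=\tau+\frac{l\zeta}2-O(\delta)-o(1).
\end{align*}
It remains to choose $\delta$ small.
\end{proof}

\section{Kannan--Lov\'asz--Simonovits question}\label{klssection}

\subsection{The optimal sample size}

Let $N(n,\eps,t)$ be the least integer such that \eqref{question} holds for all $N\ge N(n,\eps,t)$ and all isotropic log-concave $X\in\R^n$. Define $N_{\rm conv}(n,\eps,t)$ in the same way for uniform distributions on isotropic convex bodies. As a function of real $N>0$, the ratio $\Delta(n,N,t)/\sqrt N$ is continuous, positive and nonincreasing. Hence the equation
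$$
\Delta(n,N,t)=\eps N
$$
has a unique solution $N_*=N_*(n,\eps,t)$.

\begin{thm}\label{main}
Let $n\ge1$, $t\ge1$ and $\eps\in(0,1)$ vary so that $n+t\to\infty$ and $\min\{\eps,n/t^2\}\to0$. Then
$$
N(n,\eps,t)=(1+o(1))\,N_*(n,\eps,t).
$$
If moreover $t=o(n)$, then
$$
N_{\rm conv}(n,\eps,t)\sim N(n,\eps,t)\sim\begin{cases}4n/\eps^2&\text{if }\eps t^2\le2n,\\ t^4/(\eps t^2-n)&\text{if }\eps t^2\ge2n.\end{cases}
$$
\end{thm}

This follows from Theorem \ref{upper} and the next result, which shows that the bound there is attained.

\begin{thm}\label{lower}
For every $\eta\in(0,1)$ there is $K$ such that, if $t\ge1$, $n+t\ge K$ and $N\ge K(n+t)$, then
$$
\PP\big(\|Q\|>(1-\eta)\Delta(n,N,t)\big)>e^{-t}
$$
in each of the following cases:

{\rm(i)} $X=(\xi,G_2,\dots,G_n)$ has independent coordinates, $\xi+1$ is standard exponential, and the $G_j$ are standard Gaussian;

{\rm(ii)} $n\ge Kt$ and $X$ is uniform on an isotropic simplex.
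\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{order}, $N_*\ge\max\{(n+t)/\eps^2,t^2\}$, so $N_*/(n+t)\to\infty$. By the monotonicity noted above, $(1+\eta)\Delta\le\eps N$ for $N\ge(1+\eta)^2N_*$, while $(1-\eta)\Delta\ge\eps N$ for $N=\lfloor(1-\eta)^2N_*\rfloor$. Theorems \ref{upper} and \ref{lower} give $N(n,\eps,t)\sim N_*$, and also $N_{\rm conv}\sim N_*$ if $t=o(n)$. In the latter case \eqref{DeltaPhi} shows that, uniformly in $N$,
\begin{equation}\label{smallt}
\Delta\sim\max_{0\le m\le1}\big\{2\sqrt{nN(1-m)}+mt^2\big\}=\begin{cases}2\sqrt{nN}&\text{if }t^4\le nN,\\ t^2+nN/t^2&\text{if }t^4\ge nN.\end{cases}
\end{equation}
Equating the right side with $\eps N$ gives the stated formula.
\end{proof}

\subsection{Extremal distributions}

In case (i) the matrix $Q$ has a tridiagonal model. We look for the cheapest way to force a large eigenvalue by changing its first few entries. The use of such models for large deviations is known from \cite{GNR}. The optimization that we need is solved by the following lemma, in which $\psi$ is the function from \eqref{f}.

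\begin{lemma}\label{jacobi}
Let $0<m<1$ and $\tau\ge0$. There are sequences $u_j>0$, $\alpha_j\ge0$, $\beta_j\ge1$ with $\sum_{j\ge1} u_j^2=1$, $u_1^2=m$ and
\begin{align*}
\mathcal V&:=\sum_{j\ge1}\big(\alpha_ju_j^2+2\beta_ju_ju_{j+1}\big)=\Phi_m(\tau),\\
\mathcal C&:=\frac{\alpha_1^2}{16}+\sum_{j\ge2}\frac{\alpha_j^2}4+\sum_{j\ge1}\psi(\beta_j)=\tau .
\end{align*}
\end{lemma}

\begin{proof}
For $\tau=0$ take $\alpha_j=0$, $\beta_j=1$ and $u_j^2=m(1-m)^{j-1}$. Let $\tau>0$. By \eqref{f}, the function $h(y)=f(\sqrt y)+y$ satisfies
\begin{equation}\label{h}
h(y)=\max_{\beta\ge1}\{2\beta\sqrt y-\psi(\beta)\}=\inf_{p>1}\Big\{2py+\frac12\log\frac p{p-1}\Big\}.
\end{equation}
For $y>0$ the minimizer $p(y)$ solves $4yp(p-1)=1$, and $h'(y)=2p(y)$.

We first show that for $T_1>T_2>0$ and $w_1=T_1-T_2$,
\begin{equation}\label{bellman}
h(T_1T_2)=\max_{0\le w\le T_2}\big\{h(w_1w)+h(T_2(T_2-w))+2T_2w\big\}.
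\end{equation}
Consider triples $(p,p_1,p_2)$ related by
\begin{equation}\label{triple}
T_1p=T_2p_2=w_1p_1+T_2 .
\end{equation}
If $p>1$ or $p_1>1$, then all three numbers exceed $1$, and for every $w$,
$$
\frac p{p-1}=\frac{p_1}{p_1-1}\cdot\frac{p_2}{p_2-1},\qquad pT_1T_2=p_1w_1w+p_2T_2(T_2-w)+T_2w .
$$
Starting from $p=p(T_1T_2)$ and using \eqref{h}, we get ``$\ge$'' in \eqref{bellman}. Since $h'(0+)=\infty$, the maximum is attained at an interior point $w$. Stationarity there says that $p_1=p(w_1w)$ and $p_2=p(T_2(T_2-w))$ satisfy the second equality of \eqref{triple}. Defining $p$ by the first equality, we get ``$\le$''.

Put
$$
\Gamma(T_1,T_2)=T_1(T_1-T_2)+f(\sqrt{T_1T_2})=w_1^2-T_2^2+h(T_1T_2),
$$
which is nonnegative. Then \eqref{bellman} becomes
\begin{equation}\label{recursion}
\Gamma(T_1,T_2)=\max_{0<w<T_2}\big\{w_1^2+h(w_1w)+\Gamma(T_2,T_2-w)\big\}.
\end{equation}
Let $(w_j)$ be a positive sequence with sum $l$ and $w_1=ml$. Iterating \eqref{recursion} along its tail sums $T_j=\sum_{i\ge j}w_i$, we obtain
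\begin{equation}\label{sumrule}
3w_1^2+\sum_{j\ge1}\big(w_j^2+h(w_jw_{j+1})\big)\le3m^2l^2+\Gamma(l,(1-m)l)=\Lambda_m(l).
\end{equation}

Now take $l$ from \eqref{dual}, $T_1=l$ and $T_2=(1-m)l$. Choose $w_2,w_3,\dots$ successively as maximizers in \eqref{recursion}, with $T_{j+1}=T_j-w_j$. We check that $T_j\to0$. With $p_1=p(w_jw_{j+1})$ and $p_2=p(T_{j+1}T_{j+2})$, stationarity gives
$$
\frac{w_j}{w_{j+1}}<(2w_jp_1)^2=\big(2T_{j+1}(p_2-1)\big)^2=\frac{T_{j+1}}{T_{j+2}}\cdot\frac{p_2-1}{p_2}.
$$
If $T_j$ had a positive limit, the right side would have a limit smaller than $1$. Then the positive summable sequence $(w_j)$ would eventually increase, which is impossible. Thus $\sum w_j=l$ and $\Gamma(T_j,T_{j+1})\to0$, so equality holds in \eqref{sumrule}.

Let $u_j=\sqrt{w_j/l}$, $\alpha_1=8w_1$, $\alpha_j=2w_j$ for $j\ge2$, and let $\beta_j$ be the maximizer in \eqref{h} for $y=w_jw_{j+1}$. Then $l\mathcal V-\mathcal C=\Lambda_m(l)$. For any $l'>0$, maximizing term by term and applying \eqref{sumrule} to the sequence $(l'u_j^2)$ gives $l'\mathcal V-\mathcal C\le\Lambda_m(l')$. Hence $\mathcal V=\Lambda_m'(l)$, and \eqref{dual} completes the proof.
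\end{proof}

We shall use the standard lower bound for moderate deviations. If $Z_i$ are i.i.d.\ and centered, with a fixed law of variance $s^2\in(0,\infty)$, and if $x\to\infty$ with $x=o(\sqrt N)$, then
\begin{equation}\label{md}
\PP\Big(\sum_{i\le N}Z_i\ge x\sqrt N\Big)\ge\exp\Big(-(1+o(1))\frac{x^2}{2s^2}\Big).
\end{equation}
(Split the sum into $\lfloor x^2/M\rfloor$ nearly equal blocks, apply the central limit theorem to each, and let $M\to\infty$.)

\begin{proof}[Proof of Theorem \ref{lower}]
Again we consider a sequence of counterexamples with $n+t\to\infty$ and $N/(n+t)\to\infty$, and pass to subsequences. The number $\zeta>0$ is fixed and small.

\smallskip
(i) Let $(\xi_i)_{i\le N}$ be the first row of $A$. We have $\Var\xi^2=8$ and $\PP(\xi\ge b)=e^{-1-b}$.

Suppose first that $\sqrt{nN}=o(\Delta)$. Then $t\to\infty$ and $\Delta\sim\Delta_0=4\sqrt{N(t-b)}+b^2$ for some $b\in[0,t]$. Put $w=(1-3\zeta)(t-b)+\zeta t$. By \eqref{md}, the event
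$$
\xi_1\ge(1-3\zeta)b,\qquad\sum_{i\ge2}(\xi_i^2-1)\ge4\sqrt{Nw}
$$
has probability at least $\exp(-(1-2\zeta+o(1))t)>e^{-t}$. On it, $\la Qe_1,e_1\ra\ge(1-3\zeta)^2\Delta_0-1$, which exceeds $(1-\eta)\Delta$.

Now suppose that $\Delta=O(\sqrt{nN})$, so that $n\to\infty$. Let $(m,b)$ be maximizers in \eqref{DeltaPhi}. We may assume that $m$ converges, and that $(t-b)/n\to\tau_0$ and $b^2/\sqrt{nN}\to\theta_0$, both limits being finite. Put $\tau=(1-\zeta)\tau_0$ and $\theta=(1-\zeta)^2\theta_0$. By continuity, for small $\zeta$ there is a fixed $m_0\in(0,1)$ with
$$
\Phi_{m_0}(\tau)+m_0\theta>(1-\eta)\lim\Delta/\sqrt{nN}.
$$
Take $u_j,\alpha_j,\beta_j$ from Lemma \ref{jacobi} for $(m_0,\tau)$. Fix a large $k$ and a small $\delta>0$ such that
\begin{equation}\label{value}
\theta u_1^2+\sum_{j\le k}(\alpha_j-\delta)u_j^2+2\sum_{j<k}(\beta_j-\delta)u_ju_{j+1}>(1-\eta)\lim\frac\Delta{\sqrt{nN}} .
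\end{equation}

Apply to $A$ the bidiagonalization of \cite{S,DE}. Its first step rotates the first row onto a coordinate axis. This does not change the law of the other rows, which are Gaussian and independent of the first. The later steps are exactly as in the Gaussian case. Hence $A$ has the same singular values as a lower bidiagonal matrix with independent nonnegative entries $d_j$ on the diagonal and $c_j$ below it, where
$$
d_1^2=\sum_{i\le N}\xi_i^2,\qquad d_j^2\sim\chi^2_{N-j+1}\quad(j\ge2),\qquad c_j^2\sim\chi^2_{n-j}.
$$
Testing on $(u_1,\dots,u_k,0,\dots,0)$ gives
\begin{equation}\label{test}
\|Q\|\ge\sum_{j\le k}(d_j^2-N)u_j^2+2\sum_{j<k}d_jc_ju_ju_{j+1}.
\end{equation}
Let $E_1$ be the event that $\sum_{i\ge2}(\xi_i^2-1)\ge(\alpha_1-\delta)\sqrt{nN}$ and
$$
d_j^2-N\ge(\alpha_j-\delta)\sqrt{nN}\quad(2\le j\le k),\qquad c_j\ge(\beta_j-\delta)\sqrt n\quad(j<k).
$$
Let $E_2=\{\xi_1\ge(1-\zeta)b\}$ if $\theta_0>0$, and let $E_2$ be the sure event otherwise. These two events are independent. On their intersection $d_j\ge(1-o(1))\sqrt N$ for $j\le k$, so \eqref{value} and \eqref{test} give $\|Q\|>(1-\eta)\Delta$.

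If $\tau_0=0$, then $\PP(E_1)\to1$. If $\tau_0>0$, then \eqref{md} and Cram\'er's theorem for $\chi^2$ variables give
$$
\PP(E_1)\ge e^{-n\mathcal C-o(n)}\ge e^{-(1-\zeta/2)(t-b)}.
$$
Also $\PP(E_2)\ge e^{-(1-\zeta/2)b}$, because $b\to\infty$ when $\theta_0>0$. Since $t\ge1$, we conclude that $\PP(E_1\cap E_2)\ge(1-o(1))e^{-(1-\zeta/2)t}>e^{-t}$.

\smallskip
(ii) Here $t=o(n)$, so \eqref{smallt} holds. We may assume that $t^2/\sqrt{nN}\to\theta_0\in[0,\infty]$. If $\theta_0\le1$, then $\Delta\sim2\sqrt{nN}$ and the claim follows from Lemma \ref{semicircle}(b).

Let $\theta_0>1$ and $b=(1-\zeta)t$, so that $b\to\infty$. The marginal of $X$ in the direction of a vertex is a standardized ${\rm Beta}(1,n)$ variable. Therefore
$$
\PP(|X_1|\ge b)\ge\Big(1-\frac{b+1}{n+1}\Big)^n=e^{-(1+o(1))b}>2e^{-t}.
$$
Condition on such an $X_1$. Put $v=X_1/|X_1|$, and let $Q'$ be formed from the other $N-1$ vectors. Then $Q\succeq Q'+b^2v\otimes v-\Id$. It suffices to show that $\|Q\|>(1-\eta)\Delta$ with conditional probability tending to one.

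If $\theta_0=\infty$, this follows from $\Delta\sim t^2$ and $\E\la Q'v,v\ra^2\le8N=o(t^4)$. Otherwise let $\theta=(1-\zeta)^2\theta_0>1$. By Lemma \ref{semicircle}(a) and the rank one resolvent formula, the Stieltjes transform of the spectral measure of $(Q'+b^2v\otimes v)/\sqrt{nN}$ at the vector $v$ converges in probability to $g/(1-\theta g)$. The limiting measure has an atom at $\theta+1/\theta$; this is the transition of Baik, Ben Arous and P\'ech\'e \cite{BBP}. So $\|Q\|\ge(\theta+1/\theta-o(1))\sqrt{nN}$ with probability tending to one, while $\Delta\sim(\theta_0+1/\theta_0)\sqrt{nN}$.
\end{proof}

\subsection{Additional observations}

\begin{remark}
If $t/n\to\infty$, then $\Delta\sim\Delta_0$ and the problem becomes one-dimensional. In this range Theorem \ref{main} gives $N(n,\eps,t)\sim16t/\eps^2$ when $\eps t\to0$, and $N(n,\eps,t)\sim t^2/\eps$ when $\eps t\to\infty$.
\end{remark}

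\begin{remark}
Let $t=\tau n$ with $\tau>0$ fixed, $n\to\infty$ and $\eps n\to0$. Then
$$
N(n,\eps,t)\sim\Psi(\tau)^2\,\frac n{\eps^2},\qquad\Psi(\tau)=\max_{0\le m\le1}\Phi_m(\tau).
$$
For $l\le1/4$ we have $f(l)-f(l\sqrt{1-m})\ge lm\ge(m+3m^2)l^2$, that is, $\Lambda_m(l)\le\Lambda_0(l)$. Since $l\Phi_m(\tau)\le\tau+\Lambda_m(l)$ for all $l>0$, \eqref{dual} shows that $\Psi(\tau)=I^{-1}(\tau)$ for small $\tau$. So in this range the worst case has the large deviation rate of the Gaussian Orthogonal Ensemble. This fails for $\tau>1$, where $\Phi_1(\tau)=4\sqrt\tau>I^{-1}(\tau)$.
\end{remark}

\begin{remark}
The proofs give no rate for the term $o(1)$ in Theorem \ref{main}. They also do not give the exact constant when $\eps$ is fixed and $t=O(\sqrt n)$, because $N/n$ then stays bounded. For $t=s\sqrt n$ with $s\ge1$, Corollary \ref{allN} still replaces \eqref{alpt} by $N\ge C(s\eps^{-2}+s^2\eps^{-1})n$, and for $s=o(\sqrt n)$ the threshold \eqref{threshold} becomes exact as soon as $\eps\to0$ or $s\to\infty$.
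\end{remark}

\begin{thebibliography}{99}\small

\bibitem{ALPT} R. Adamczak, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, J. Amer. Math. Soc. 23 (2010); arXiv:0903.2323.

\bibitem{ALPT2} R. Adamczak, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Sharp bounds on the rate of convergence of the empirical covariance matrix, C. R. Math. Acad. Sci. Paris 349 (2011).

\bibitem{Au} F. Augeri, Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails, Electron. J. Probab. 21 (2016).

\bibitem{BY} Z. D. Bai, Y. Q. Yin, Convergence to the semicircle law, Ann. Probab. 16 (1988).

\bibitem{BBP} J. Baik, G. Ben Arous, S. P\'ech\'e, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Ann. Probab. 33 (2005).

\bibitem{BX} Z. Bao, X. Xu, Extreme eigenvalues of log-concave ensemble, arXiv:2212.11634.

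\bibitem{BDG} G. Ben Arous, A. Dembo, A. Guionnet, Aging of spherical spin glasses, Probab. Theory Related Fields 120 (2001).

\bibitem{BKL} P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture, arXiv:2610.05474.

\bibitem{BL} S. Bobkov, M. Ledoux, Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution, Probab. Theory Related Fields 107 (1997).

\bibitem{B} J. Bourgain, Random points in isotropic convex sets, in: Convex Geometric Analysis, MSRI Publ. 34 (1999).

\bibitem{CT} D. Chafa\"{\i}, K. Tikhomirov, On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence, Probab. Theory Related Fields 170 (2018).

\bibitem{CD} S. Chatterjee, A. Dembo, Nonlinear large deviations, Adv. Math. 299 (2016).

\bibitem{CL} G. Chen, X. Lyu, Tracy--Widom law for sample covariance matrices under quadratic form concentration, arXiv:2610.41416.

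\bibitem{CK} Y. Chen, B. Klartag, Digesting the proof of the sharp thin-shell inequality, arXiv:2607.23307.

\bibitem{CDG} N. A. Cook, R. Ducatez, A. Guionnet, Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices, arXiv:2302.14823.

\bibitem{DE} I. Dumitriu, A. Edelman, Matrix models for beta ensembles, J. Math. Phys. 43 (2002).

\bibitem{El} R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, Geom. Funct. Anal. 28 (2018).

\bibitem{GNR} F. Gamboa, J. Nagel, A. Rouault, Sum rules via large deviations, J. Funct. Anal. 270 (2016).

\bibitem{GH} A. Guionnet, J. Husson, Large deviations for the largest eigenvalue of Rademacher matrices, Ann. Probab. 48 (2020).

\bibitem{KLS} R. Kannan, L. Lov\'asz, M. Simonovits, Random walks and an $O^*(n^5)$ volume algorithm for convex bodies, Random Structures Algorithms 11 (1997).

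\bibitem{LV} L. Lov\'asz, S. Vempala, The geometry of logconcave functions and sampling algorithms, Random Structures Algorithms 30 (2007).

\bibitem{MFM} R. Ma, Z. Fan, T. Misiakiewicz, Tracy--Widom--Airy statistics at each spectral edge for sample covariance matrices with non-linear data, arXiv:2612.21535.

\bibitem{M} M. Ma\"{\i}da, Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles, Electron. J. Probab. 12 (2007).

\bibitem{N} A. V. Nagaev, Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I, II, Theory Probab. Appl. 14 (1969).

\bibitem{Pao} G. Paouris, Concentration of mass on convex bodies, Geom. Funct. Anal. 16 (2006).

\bibitem{R} M. Rudelson, Random vectors in the isotropic position, J. Funct. Anal. 164 (1999).

\bibitem{S} J. W. Silverstein, The smallest eigenvalue of a large dimensional Wishart matrix, Ann. Probab. 13 (1985).

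\bibitem{T} K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, Int. Math. Res. Not. (2018).

\bibitem{Tr} J. A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015).

\bibitem{Z} H. Zhang, Weak and strong moments of log-concave measures, arXiv:2611.18867.

\bibitem{Zhi} N. Zhivotovskiy, Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle, Electron. J. Probab. 29 (2024).

\end{thebibliography}

\end{document}
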